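# The Complexity of Neighborhood Sums in Massive Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the basic step of vertex-centric graph processing in the $k$-machine model: every vertex holds a label and must learn the sum of its neighbors' labels. For one-bit labels, broadcasting takes $\tilde O(n/k)$ rounds, whereas reductions from 2-party communication cannot prove more than $\tilde\Omega(n/k^2)$. We show that the complexity is $\tilde\Theta(n/k)$ for all $2\le k\le\sqrt n$. The lower bound holds for arbitrary bounded-error algorithms under the random vertex partition, even if they only have to output the parity of the number of edges inside a marked vertex set. For $d$-bit labels the complexity is $\tilde\Theta(nd/k)$ whenever $k^2d\le n$.

For $k$ between a sufficiently large constant and $\sqrt n$, we deduce tight $\tilde\Theta(n/k)$ bounds for evaluating a cut, for counting walks of length three, and for directed PageRank with relative error $1/(100k^4)$. In the same range we obtain an $\tilde\Omega(n/k)$ lower bound for the exact weighted minimum cut. The main tool is an XOR lemma for message passing in which every edge is known to two players.

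# 1 Introduction

Systems for processing massive graphs, such as Pregel and Giraph, spread the vertices over many machines and repeatedly let every vertex combine the values of its neighbors. When the values are combined by addition, this step multiplies a vector by the adjacency matrix. It underlies power iteration, iterative linear solvers and graph neural networks. This paper asks how much communication it needs.

Our starting point is the work of Konrad, Pemmaraju, Riaz and Robinson [9]. They simulate *beeping* algorithms, in which a vertex learns the OR of its neighbors' bits, by merging beeps that have the same sender or the same receiver. For maximal independent set (MIS) on $m$-edge graphs, they arrive at an upper bound of $\tilde O(\min\{n/k,m/k^2\})$ rounds and a lower bound of $\tilde\Omega(n/k^2)$, and they ask whether the gap can be closed.

Behind this question lies a more general one. Connectivity was accelerated from $\tilde O(n/k)$ to $\tilde O(n/k^2)$ rounds [13] using sketches [1] in which the contributions of the two endpoints of an edge cancel. Could some such cancellation also accelerate the exchange of values between neighbors? We show that it cannot if beeps have to be *counted*, even modulo 2, and $k\le\sqrt n$. We do not settle the question for OR or for MIS.

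**The $k$-machine model**

In the model of Klauck et al. [8], $k\le n$ machines communicate in synchronous rounds over a complete network. A link carries $B$ bits per round, and local computation is free. Each vertex of the input graph is assigned to an independent, uniformly random machine. That machine knows the vertex's label, its incident edges and the hosts of its neighbors.

Error probabilities are taken over the partition and the algorithm's coins. Whenever we use $\tilde O$, $\tilde\Omega$ or $\tilde\Theta$, we assume $B=\operatorname{polylog}n$ and hide polylogarithmic factors.

**Neighborhood sums**

Each vertex $v$ of $G=(V,E)$ has a label $z_v\in\mathbb F_2^d$.

- In the *neighborhood sum* problem, the host of each $v$ outputs $\sum_{u\in N(v)}z_u$.
- In the *edge parity* problem, a designated machine outputs the bit $\sum_{\{u,v\}\in E}\langle z_u,z_v\rangle$.

For $d=1$, the labels mark a set $Z\subseteq V$, and edge parity asks for the parity of the number $e(Z)$ of edges inside $Z$. Lower bounds over $\mathbb F_2$ also apply to integer sums of 0/1 vectors.

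## 1.1 Main Contributions

**A tight bound for neighborhood sums.** Let $d\le\Delta\le n$, with $\Delta$ at least a sufficiently large constant. On graphs of maximum degree $\Delta$, both problems require

$$\Omega\left(\frac{nd\cdot\min\{k,\sqrt{\Delta/d}\}}{k^2B}\right)$$

rounds (Theorem 2). If $k^2d\le\Delta$, this matches the algorithm that sends every label to every machine. In this range, processing $d$ vectors together saves at most polylogarithmic factors over processing them separately.

The two standard lower bound methods for the model do not give this result. Counting the information in a machine's output is useless when the output is one bit. A reduction from 2-party communication splits the machines into two sides, but the smaller side can send all its labels across in $\tilde O(nd/k^2+1)$ rounds.

**An XOR lemma for shared inputs.** Our main technical result (Theorem 6) concerns a $q\times q$ grid of gadgets. Each gadget is shared by a row player and a column player, and each player uses the same private $\ell$-bit string in all its gadgets. For sufficiently large bilinear gadgets, we show that computing the XOR costs $\Omega(q^2\ell)$ bits. This holds even with a coordinator who knows all the private strings, whose total length is only $2q\ell$.

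**Consequences for graph problems.** For $k$ between a large constant and $\sqrt n$, we classify the statistics $\sum_{\{u,v\}\in E}\phi(z_u,z_v)$ over a fixed finite alphabet: each takes either $\tilde O(1)$ or $\tilde\Theta(n/k)$ rounds. In the same range, counting walks of length three and directed PageRank with relative error $1/(100k^4)$ take $\tilde\Theta(n/k)$ rounds, and the exact weighted minimum cut takes $\tilde\Omega(n/k)$ rounds.

In contrast, $\tilde O(n/k^2)$ rounds suffice for PageRank with constant relative error [14] and for an $O(\log n)$-approximate minimum cut [13].

## 1.2 Related Work

Klauck et al. [8] obtain $\tilde O(n/k)$-round algorithms for many problems from their Conversion Theorem. They prove an $\tilde\Omega(n/k)$ bound for spanning trees by showing that some machine must learn $\Omega(n)$ bits to produce its output. Pandurangan, Robinson and Scquizzato [14] develop this into a general method. The $\tilde\Omega(n/k^2)$ bounds for connectivity [8] and MIS [9] come from 2-party communication. A recent algorithm finds a maximal matching in near-regular graphs in $\tilde O(n/k^2+1)$ rounds by avoiding the exchange of neighbors' states [18].

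When *edges* are distributed among the players, lower bounds of $k$ times the 2-party complexity are well known [15, 17]; see also [5]. They do not carry over to vertex partitions, as connectivity shows. Shared edges have been handled in the one-round sketching model [2, 11, 16], and they are one reason why lower bounds for the congested clique are difficult [7]. Communication bounds for sparse matrix products such as [6] concern schedules of a prescribed set of arithmetic operations. We allow arbitrary messages.

Our proof borrows several ideas. Claim 5 is a two-copy estimate in the style of Babai, Nisan and Szegedy [4]. Lemma 4 is an operator version of orienting a sparse graph by repeatedly removing low-degree vertices. Its row-plus-column form is familiar from noncommutative Khintchine inequalities [10]. Truncating singular values along prefix cuts, as in Lemma 8, comes from tensor-train decompositions [12].

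**Remark:** The proofs of Lemma 3 and Theorem 14 appear in the appendix.

# 2 Upper and Lower Bounds for Neighborhood Sums

## 2.1 An $\tilde O(nd/k)$ upper bound

We record the standard upper bound (cf. [8]).

▶ **Theorem 1.** *Neighborhood sums and edge parity can be computed in $\tilde O(nd/k)$ rounds with high probability.*

**Proof.** With high probability every machine hosts $\tilde O(n/k)$ vertices. It sends their IDs and labels over each of its links, after which the neighborhood sums can be computed locally. For edge parity, each edge is evaluated by the host of its smaller endpoint, and each machine reports one bit. ◀

## 2.2 An $\tilde\Omega(nd/k)$ lower bound for $k^2d\le n$

Let $c_0=2\cdot10^5$. We do not optimize constants.

▶ **Theorem 2.** *Let $k\ge2$, $c_0\le\Delta\le n$ and $1\le d\le\Delta$. Any $k$-machine algorithm that computes neighborhood sums or edge parity with error at most $1/3$, on $n$-vertex graphs of maximum degree at most $\Delta$, takes*

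$$\Omega\left(\frac{nd\cdot\min\{k,\sqrt{\Delta/d}\}}{k^2B}\right)$$

*rounds.*

We first analyze one gadget (Section 2.2.1). On a suitable subspace, it splits into two parts. A row player can exploit the first only by guessing the column player's string, and the reverse holds for the second.

We then show that the behavior of the players can be confined to such a subspace (Section 2.2.2). This allows a union bound over the short history of each individual player, rather than over the transcript of the whole protocol, which is the source of the extra factor $k$. Section 2.2.3 deals with the random partition.

### 2.2.1 A Splitting Lemma for a Single Gadget

Fix integers $q,d\ge1$. Let $b=10^4qd$, let $L$ be a positive multiple of $b$, and let $\ell=Ld$. Note that $\ell\ge10^4q$.

**The lower bound gadget**

Let $\mathcal X=\mathbb F_2^{L\times d}$, so that $|\mathcal X|=2^\ell$. Let $\mathcal A$ be the space of block-diagonal $L\times L$ matrices over $\mathbb F_2$ with blocks of size $b\times b$. For $x,y\in\mathcal X$ and $A\in\mathcal A$, define

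$$\chi_{xy}(A)=(-1)^{\operatorname{tr}(x^{\mathsf T}Ay)}.$$

This is the edge parity, written as a sign, of a bipartite graph with biadjacency matrix $A$ and labels $x,y$. All expectations, inner products and norms of functions are taken with respect to uniform probability measures.

▶ **Lemma 3.**

*(a) For all $D\in\mathcal A$ and $p,p':\mathcal X\to\mathbb R$,*

$$\left|\mathbb E_{x,y}\,p(x)p'(y)\chi_{xy}(D)\right|\le 2^{-d\operatorname{rk}(D)/2}\,\|p\|\,\|p'\|.$$

*(b) A uniform $D\in\mathcal A$ has rank less than $L/4$ with probability at most $2^{-10q\ell}$.*

Let $H$ be the space of real functions on $\mathcal A$. We describe an operator $W$ on $H$ by its kernel, so that $(Wf)(A)=\mathbb E_{A'}W(A,A')f(A')$. Its trace is $\mathbb E_AW(A,A)$, and its squared Hilbert–Schmidt norm is $\|W\|_{\mathrm{HS}}^2=\mathbb E_{A,A'}W(A,A')^2$. We write $\preceq$ for the positive semidefinite order. All projections are orthogonal.

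Let $U_{xy}$ be the isometry of $H$ that multiplies by $\chi_{xy}$. Call a projection $P$ *flat* if $P(A,A)\le2^{8q\ell}$ for every $A$. A flat projection has rank at most $2^{8q\ell}$.

▶ **Lemma 4.** *Let $P$ be a flat projection and $\lambda=2^{-\ell/20}$. There are operators $R_{xy}$ and $C_{xy}$ such that $PU_{xy}P=R_{xy}+C_{xy}$ and*

$$\mathbb E_y\,R_{xy}R_{xy}^*\preceq\lambda^2I\ \text{ for every }x,\qquad \mathbb E_x\,C_{xy}^*C_{xy}\preceq\lambda^2I\ \text{ for every }y.$$

**Proof.** Let $\eta=2^{-\ell/8}$. Consider projections $P_x\preceq P$ and $P'_y\prece P$, indexed by $x,y\in\mathcal X$, and put

$$W_{xy}=P_xU_{xy}P'_y,\qquad \delta=\mathbb E_x\operatorname{rk}P_x+\mathbb E_y\operatorname{rk}P'_y .$$

▷ **Claim 5.** $\mathbb E_{x,y}\|W_{xy}\|_{\mathrm{HS}}^2\le\eta\delta$.

**Proof.** We have

$$\|W_{xy}\|_{\mathrm{HS}}^2=\operatorname{tr}(P_xU_{xy}P'_yU_{xy})=\mathbb E_{A,A'}\,P_x(A,A')\,P'_y(A,A')\,\chi_{xy}(A+A').$$

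Let $a(A,A')=\mathbb E_xP_x(A,A')^2+\mathbb E_yP'_y(A,A')^2$, whose mean is $\delta$. Lemma 3(a) and the AM–GM inequality give

$$\mathbb E_{x,y}\|W_{xy}\|_{\mathrm{HS}}^2\le\tfrac12\,\mathbb E_{A,A'}\,2^{-d\operatorname{rk}(A+A')/2}\,a(A,A').$$

The pairs with $\operatorname{rk}(A+A')\ge L/4$ contribute at most $\eta\delta/2$.

For the remaining pairs, positive semidefiniteness and flatness give

$$P_x(A,A')^2\le P_x(A,A)P_x(A',A')\le2^{8q\ell}P_x(A,A),$$

and likewise for $P'_y$. For fixed $A$, the matrix $A+A'$ is uniform. By Lemma 3(b), these pairs contribute at most $2^{-10q\ell}2^{8q\ell}\delta/2\le\eta\delta/2$. ◀

Start with $P_x=P'_y=P$ and repeat the following step. Inside the range of $P_x$, let $Q_x$ project onto the eigenspaces of $\mathbb E_yW_{xy}W_{xy}^*$ with eigenvalue at most $4\eta$. Inside the range of $P'_y$, define $Q'_y$ in the same way from $\mathbb E_xW_{xy}^*W_{xy}$. Write

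$$W_{xy}=Q_xW_{xy}+(P_x-Q_x)W_{xy}Q'_y+(P_x-Q_x)U_{xy}(P'_y-Q'_y).$$

The first term $R'_{xy}$ satisfies $\mathbb E_yR'_{xy}R_{xy}'^*\preceq4\eta I$. The second term $C'_{xy}$ satisfies

$$\mathbb E_xC_{xy}'^*C'_{xy}\preceq Q'_y\,(\mathbb E_xW_{xy}^*W_{xy})\,Q'_y\preceq4\eta I.$$

Add these terms to $R_{xy}$ and $C_{xy}$, respectively, which are initially zero. Continue with the third term, that is, with the projections $P_x-Q_x$ and $P'_y-Q'_y$.

The rank of $P_x-Q_x$ is at most $\operatorname{tr}(\mathbb E_yW_{xy}W_{xy}^*)/(4\eta)$. By Claim 5, its mean is at most $\delta/4$, and the same holds for $P'_y-Q'_y$. Thus each step at least halves $\delta$. Initially $\delta\le2^{8q\ell+1}$, and $\delta$ is always a multiple of $2^{-\ell}$. Hence $\delta=0$ after at most $10q\ell$ steps.

For every $x$ and every unit vector $v$, the triangle inequality now gives

$$\left(\mathbb E_y\|R_{xy}^*v\|^2\right)^{1/2}\le10q\ell\sqrt{4\eta}\le\ell^22^{-\ell/16}\le\lambda,$$

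where we used $\ell\ge10^4q$. The bound for $C_{xy}$ follows in the same way. ◀

### 2.2.2 A Lower Bound for a Grid of Gadgets

There are $q$ row players, $q$ column players and a coordinator. The inputs $x_1,\dots,x_q,y_1,\dots,y_q\in\mathcal X$ and $A_{ij}\in\mathcal A$, for $i,j\in[q]$, are independent and uniform.

- Row player $i$ knows $x_i$ and $A_{i1},\dots,A_{iq}$.
- Column player $j$ knows $y_j$ and $A_{1j},\dots,A_{qj}$.
- The coordinator knows $\mathbf x=(x_i)_i$ and $\mathbf y=(y_j)_j$.

In one *exchange*, the coordinator picks a player, sends it a bit and receives a bit. The reply depends on the player's input and on its *history*, the sequence of its own exchanges. The *cost* of a protocol is its maximum number of exchanges.

▶ **Theorem 6.** *In a protocol of cost at most $q^2\ell/1000$, the coordinator outputs $\prod_{i,j}\chi_{x_iy_j}(A_{ij})$ with probability less than $0.55$, even with public randomness.*

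The rest of this subsection proves the theorem. We associate a copy of $H$, called a *register*, with each pair $(i,j)$. A function of one player's matrices is then a vector in $H^{\otimes q}$.

For $f\in H^{\otimes q}$ and $0\le t\le q$, let $\|f\|_{(t)}$ be the operator norm of $f$ viewed as a matrix between its first $t$ registers and its last $q-t$ registers. This is at most $\|f\|$, with equality for $t\in\{0,q\}$.

▶ **Lemma 7.** *Let $f_i$ be a vector on the registers of row $i$, and $g_j$ a vector on the registers of column $j$. For any $t_1,\dots,t_q\in\{0,\dots,q\}$,*

$$\left|\Big\langle\bigotimes_if_i,\ \bigotimes_jg_j\Big\rangle\right|\le\prod_i\|f_i\|_{(t_i)}\prod_j\|g_j\|.$$

**Proof.** We contract the vectors in the following order: the rows with $t_i=0$, column 1, the rows with $t_i=1$, column 2, and so on. Call a register *open* if exactly one of its two owners has been processed. The partial contraction is a vector on the open registers. It starts as the scalar 1 and ends as the inner product.

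Processing a player applies its vector as a linear map from its already open registers to its other registers, tensored with the identity. When row $i$ is processed, its open registers are exactly its first $t_i$. Its map therefore has operator norm $\|f_i\|_{(t_i)}$. The map of column $j$ has operator norm at most its Hilbert–Schmidt norm, which is $\|g_j\|$. ◀

Let $\theta=2^{-q\ell}$. Call $f$ *thin* if $\|f\|\le1$ and $\|f\|_{(t)}\le\theta$ for some $t$.

The $j$-th *marginal* of $f$ is the operator $\rho_j(f)=FF^*$ on $H$, where $F$ is $f$ viewed as a map from all other registers to register $j$. The diagonal entry $\rho_j(f)(A,A)$ is the mean of $f^2$ with the $j$-th argument fixed to $A$.

▶ **Lemma 8.** *Let $\|f\|\le1$, and let $P$ be a projection with $(I-P)\rho_j(f)(I-P)\preceq\theta^4I$ for every $j$. Then $f-P^{\otimes q}f$ is a sum of $2q$ thin vectors.*

**Proof.** By telescoping, $f-P^{\otimes q}f=\sum_{j=1}^qv_j$, where

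$$v_j=\big(P^{\otimes(j-1)}\otimes(I-P)\otimes I^{\otimes(q-j)}\big)f.$$

We have $\|v_j\|\le1$. Viewed as a matrix between register $j$ and all other registers, $v_j$ has operator norm at most $\theta^2$.

Take a singular value decomposition $v_j=\sum_ae_a\otimes w_a$, with orthonormal $e_a$ on the first $j-1$ registers and orthogonal $w_a$ on the rest. Let $v'$ be the sum of the terms with $\|w_a\|\le\theta$, and let $v''=v_j-v'$. Both have norm at most 1, and $\|v'\|_{(j-1)}\le\theta$.

The vector $v''$ has at most $\theta^{-2}$ terms. Each $w_a$ is the contraction of $v_j$ with a unit vector. As a matrix between register $j$ and the later registers, it therefore has operator norm at most $\theta^2$. For a unit vector $u$ on the later registers,

$$\|v''u\|^2=\sum_{a:\,\|w_a\|>\theta}\|w_au\|^2\le\theta^{-2}\theta^4 .$$

Hence $\|v''\|_{(j)}\le\theta$, and both $v'$ and $v''$ are thin. ◀

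**Proof of Theorem 6.** By fixing the coins, we may assume that the protocol is deterministic.

For a history $\pi$, let $f_{i,x_i,\pi}\in H^{\otimes q}$ be the indicator that row player $i$, holding $x_i$, gives the replies in $\pi$ when it receives the coordinator's bits in $\pi$. Define $g_{j,y_j,\pi}$ in the same way for columns.

Let $s=q\ell/250$, and call a history *short* if it has at most $s$ exchanges. There are at most $4^{s+1}$ short histories. In any execution, fewer than $q/4$ players have a history that is not short.

**Choosing the subspace.** Let $\Sigma$ be the sum of all marginals of all these indicators, over all players, all values of their private strings and all short histories. Then

$$\Sigma(A,A)\le2q^2\cdot2^\ell\cdot4^{s+1}\le2^{4q\ell}.$$

Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue greater than $\theta^4$. Since $P\preceq\theta^{-4}\Sigma$, the projection $P$ is flat. Since $(I-P)\Sigma(I-P)\preceq\theta^4I$, Lemma 8 applies to the indicator of every short history.

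Let $R_{xy},C_{xy}$ be given by Lemma 4. The projection $P$ and these families of operators depend only on the protocol.

**Typical strings.** Fix a row $i$, a value $x_i$, a short history $\pi$ and a set $S\subseteq[q]$. The $y_j$ are independent, and $f_{i,x_i,\pi}$ does not depend on them. Lemma 4 therefore gives

$$\mathbb E_{\mathbf y}\Big\|\Big(\bigotimes_{j\in S}R^*_{x_iy_j}\Big)P^{\otimes q}f_{i,x_i,\pi}\Big\|^2\le\lambda^{2|S|}.$$

Here each operator acts on its register $(i,j)$, and the identity acts on the others. The analogous bound holds for columns.

Let $M=40q\cdot4^{s+1}2^q$, so that $M\le2^{q\ell/125+9q}$. Call $(\mathbf x,\mathbf y)$ *typical* if, for all players, all short histories $\pi$ and all $S\subseteq[q]$,

$$\Big\|\Big(\bigotimes_{j\in S}R^*_{x_iy_j}\Big)P^{\otimes q}f_{i,x_i,\pi}\Big\|\le\sqrt M\lambda^{|S|},\qquad \Big\|\Big(\bigotimes_{i\in S}C_{x_iy_j}\Big)P^{\otimes q}g_{j,y_j,\pi}\Big\|\le\sqrt M\lambda^{|S|}.\tag{1}$$

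There are at most $2q\cdot4^{s+1}2^q$ conditions. By Markov's inequality, each fails with probability at most $1/M$. Thus $(\mathbf x,\mathbf y)$ is typical with probability at least $19/20$.

**Bounding one transcript.** Fix a typical $(\mathbf x,\mathbf y)$ and a transcript consistent with the coordinator's behavior on it. This transcript occurs exactly when every player's replies agree with it. Its contribution to the correlation between the output and the correct answer is therefore $\pm\Gamma$, where

$$\Gamma=\Big\langle\bigotimes_if_i,\ \Big(\bigotimes_{i,j}U_{x_iy_j}\Big)\bigotimes_jg_j\Big\rangle$$

and $f_i,g_j$ are the indicators of the players' histories.

For each player with a short history, use Lemma 8 to write its indicator $f$ as its *core* $P^{\otimes q}f$ plus $2q$ thin vectors. Leave the other indicators unchanged. This expands $\Gamma$ into at most $(2q+1)^{2q}\le2^{4q^2}$ terms. In each term, every player's vector has norm at most 1.

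**Case 1:** At least $q/4$ rows, or at least $q/4$ columns, use one of their thin vectors. By symmetry, suppose that the rows do. Absorb the isometries $U_{x_iy_j}$ into the column vectors. Lemma 7 bounds the absolute value of the term by $\theta^{q/4}=2^{-q^2\ell/4}$.

**Case 2:** Otherwise, the set $J_1$ of rows and the set $J_2$ of columns that use their cores each have more than $q/2$ elements. On every register in $J_1\times J_2$, we may replace $U_{x_iy_j}$ by

$$PU_{x_iy_j}P=R_{x_iy_j}+C_{x_iy_j}.$$

Expanding gives at most $2^{q^2}$ summands. In each summand, move the operators $R$ to the left side of the inner product and apply the Cauchy–Schwarz inequality. The remaining operators $U$ act on other registers and preserve norms.

The left norm factors over rows and the right norm factors over columns. Every register in $J_1\times J_2$ carries exactly one operator $R^*$ or $C$. By (1), the summand is at most $M^q\lambda^{q^2/4}$ in absolute value. The term is thus at most

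$$2^{q^2}M^q\lambda^{q^2/4}\le2^{10q^2+q^2\ell/125-q^2\ell/80}=2^{10q^2-0.0045q^2\ell}.$$

The two cases together give $|\Gamma|\le2^{14q^2-0.0045q^2\ell}$.

**Summing over transcripts.** For fixed $(\mathbf x,\mathbf y)$, the transcript is determined by the replies, so there are at most $2^{0.001q^2\ell}$ transcripts. On typical strings, the correlation is therefore at most

$$2^{14q^2-0.0035q^2\ell}\le2^{-21}.$$

The overall correlation is at most $1/20+2^{-21}<1/10$, so the success probability is less than $0.55$. ◀

### 2.2.3 From the Grid to the $k$-Machine Model

We prove a slightly stronger statement, which Section 3 also uses. In a *coordinated protocol*, the vertices are randomly partitioned among $k$ machines as before, but the partition is public. The machines communicate through exchanges with a coordinator, who knows all labels and produces the output. The order in which the machines are addressed may depend only on the partition.

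▶ **Theorem 9.** *Under the assumptions of Theorem 2, a coordinated protocol for edge parity with error at most $1/3$ has cost $\Omega(nd\min\{k,\sqrt{\Delta/d}\})$. This holds even for bipartite graphs whose sides are known in advance.*

**Proof.** By setting some label coordinates to zero, we may assume $d\le\Delta/c_0$. This changes the bound by at most a constant factor. Set

$$q=\min\left\{\lfloor k/2\rfloor,\ \left\lfloor\sqrt{\Delta/(c_0d)}\right\rfloor\right\},\qquad b=10^4qd,\qquad r=\left\lfloor\frac n{16qb}\right\rfloor .$$

Then $q\ge1$ and $16qb\le\Delta\le n$, so $r\ge1$.

Take $r$ disjoint *clusters*, each with $8qb$ left and $8qb$ right vertices. Leave all other vertices isolated. Inside each cluster, include each left–right edge independently with probability $1/2$. Choose all labels uniformly. This distribution does not depend on the partition.

Divide the machines into $q$ row groups and $q$ column groups, each containing at least $k/(4q)$ machines. Call a cluster *good* if every row group hosts at least $b$ of its left vertices and every column group hosts at least $b$ of its right vertices.

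Each of these counts has mean at least $2b$. By a Chernoff bound, a cluster fails to be good with probability at most $2qe^{-b/4}\le0.01$. By Markov's inequality, at least half of the clusters are good with probability at least $0.98$.

We can therefore fix such a partition, and the coins, so that the protocol succeeds with probability at least $2/3-0.02$ over the input. In each of $\lceil r/2\rceil$ good clusters, select $b$ left vertices per row group and $b$ right vertices per column group. By averaging, we can also fix all labels of unselected vertices and all potential edges with an unselected endpoint, without lowering the success probability.

What remains is the input distribution of Theorem 6, with the groups as players and

$$L=b\lceil r/2\rceil\ge\frac n{64q}.$$

Each player can simulate the machines of its group, because it knows their inputs and the order in which they are addressed. The edge parity equals $\sum_{i,j}\operatorname{tr}(x_i^{\mathsf T}A_{ij}y_j)$ plus the contribution of the fixed edges, which the coordinator can compute.

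Since $2/3-0.02>0.55$, the cost exceeds $q^2Ld/1000\ge qnd/64000$. ◀

**Proof of Theorem 2.** Consider an algorithm with $T$ rounds, where clearly $T\ge1$. Encode the content of each link in each round, including silence, by $B+1$ bits, and relay it through the coordinator.

For edge parity, the designated machine then reports its output. For neighborhood sums, each machine reports the sum of $\langle z_w,\sum_{u\in N(w)}z_u\rangle$ over the right vertices $w$ that it hosts. These bits add up to the edge parity.

In either case we obtain a coordinated protocol of cost $O(k^2BT)$, and Theorem 9 applies. ◀

In the *node-capacitated clique* [3], each vertex is a processor that sends and receives $O(\log^2n)$ bits per round.

▶ **Corollary 10.** *For $d=1$ and $c_0\le\Delta\le n$, computing neighborhood sums or edge parity with error at most $1/3$ takes $\Omega(\sqrt\Delta/\log^2n)$ rounds in the node-capacitated clique.*

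**Proof.** Let $k=n$, and let each machine simulate the vertices that it hosts. Relaying one round costs $O(n\log^2n)$ exchanges. Now apply Theorem 9 as in the proof of Theorem 2. ◀

# 3 Consequences for graph problems

In this section, $k_0\le k\le\sqrt n$ for a sufficiently large constant $k_0$, and algorithms err with probability at most $1/9$. By Theorem 9 with $d=1$ and $\Delta=n$, a coordinated protocol for $e(Z)$ has cost $\Omega(nk)$.

Each reduction runs a $T$-round algorithm at most three times, at cost $O(k^2BT)$. New vertices are placed uniformly at random. An additional cost of $O(n)$ is negligible because $k\ge k_0$.

▶ **Theorem 11.** *Fix a symmetric integer-valued function $\phi$ on pairs from a finite alphabet. If $\phi(a,a')=\psi(a)+\psi(a')$ for some real function $\psi$, then $\sum_{\{u,v\}\in E}\phi(z_u,z_v)$ can be computed in $\tilde O(1)$ rounds. Otherwise its complexity is $\tilde\Theta(n/k)$.*

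**Proof.** In the first case, the sum equals $\sum_v\deg(v)\phi(z_v,z_v)/2$, and each machine reports its share.

In the second case, there are two letters, which we call 0 and 1, with

$$\kappa=\phi(0,0)+\phi(1,1)-2\phi(0,1)\ne0,$$

since otherwise $\psi(a)=\phi(a,a)/2$ would work. On these letters, the sum equals

$$\phi(0,0)|E|+\big(\phi(0,1)-\phi(0,0)\big)\sum_{v\in Z}\deg(v)+\kappa\, e(Z).$$

The coordinator learns the first two terms at cost $O(k\log n)$ and thus obtains $e(Z)$. For the upper bound, broadcast the labels. ◀

The second case includes the size of a given cut and the number of monochromatic edges of a given coloring. The next two problems have no labels in their input.

▶ **Theorem 12.** *Counting the walks with three edges in an unweighted graph takes $\tilde\Theta(n/k)$ rounds.*

**Proof.** The count is $2\sum_{\{u,v\}\in E}\deg(u)\deg(v)$, so broadcasting the degrees gives the upper bound.

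For the lower bound, reserve two new vertices for each $v$. The coordinator sends $z_v$ to their hosts. For $t=0,1,2$, attach $t$ of the reserved vertices as leaves to every $v\in Z$. Half the number of walks is then

$$\sum_{\{u,v\}\in E}(\deg(u)+tz_u)(\deg(v)+tz_v)+\sum_{v\in Z}t(\deg(v)+t).$$

The three values determine the coefficient of $t^2$, which is $e(Z)+|Z|$. ◀

▶ **Theorem 13.** *Computing the exact value of a global minimum cut, with integer weights at most $n^2$, takes $\tilde\Omega(n/k)$ rounds.*

**Proof.** Give the edges of $G$ weight 1 and add two hubs. Join the vertices of $Z$ to one hub and the remaining vertices to the other, using edges of weight $n^2$. The coordinator sends all labels to the hosts of the hubs, at cost $2n$.

Exactly one cut avoids the heavy edges, and its weight is less than $n^2$. The minimum cut therefore has value $\sum_{v\in Z}\deg(v)-2e(Z)$. The degree sum can be collected at cost $O(k\log n)$. ◀

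The PageRank of a directed $n$-vertex graph, with damping factor $\alpha=0.85$, is the solution of

$$p_v=\frac{1-\alpha}n+\alpha\sum_{u\to v}\frac{p_u}{\operatorname{outdeg}(u)}.$$

▶ **Theorem 14.** *Computing every $p_v$ at the host of $v$, with relative error at most $1/(100k^4)$, takes $\tilde\Theta(n/k)$ rounds on unweighted directed graphs.*

# 4 Future Work

Several questions remain open.

1. Does a round of the beeping model, or MIS, require $\tilde\Omega(n/k)$ rounds for small $k$? Our proof bounds the correlation with a parity, and it needs the shared part of each gadget to have $\Omega(q)$ times as much entropy as the private strings. We do not know how to obtain a tight bound for OR in this way.
2. What is the complexity of neighborhood sums when $\Delta\ll k^2$? For $d=1$, we have shown a communication cost of $\Omega(n\sqrt\Delta)$, while direct algorithms use $\tilde O(n\min\{k,\Delta\})$ bits.
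3. How does the complexity of PageRank grow from $\tilde\Theta(n/k^2)$ to $\tilde\Theta(n/k)$ as the permitted error decreases?

# A Proofs from Section 2.2

**Proof of Lemma 3.** (a) Let $r=\operatorname{rk}D$. After invertible linear changes of $x$ and $y$, the form $\operatorname{tr}(x^{\mathsf T}Dy)$ is the standard inner product on $rd$ of their bits. Average $p$ and $p'$ over the other bits, which does not increase their norms.

The expectation becomes $\mathbb E_x\,p(x)\widehat{p'}(x)$, where $\widehat{p'}$ is the Fourier transform on $\mathbb F_2^{rd}$. By Parseval's identity, $\mathbb E_x\widehat{p'}(x)^2=2^{-rd}\|p'\|^2$. The Cauchy–Schwarz inequality gives the bound. (This is Lindsey's lemma.)

(b) Expose the first $b/2$ rows of each block one at a time, $L/2$ rows in all. Given the earlier rows, each lies in their span with probability at most $2^{-b/2}$. If the rank is less than $L/4$, this happens for at least $L/4$ of the exposed rows. A union bound over the set of such rows bounds the probability by

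$$2^{L/2-Lb/8}\le2^{-Lb/16}=2^{-625q\ell}.$$ ◀

# B Proofs from Section 3

**Proof of Theorem 14.** For the upper bound, perform $O(\log n)$ steps of power iteration with $O(\log n)$-bit numbers, broadcasting the values $p_u/\operatorname{outdeg}(u)$ in each step. The iteration contracts in $\ell_1$ by a factor $\alpha$, and every $p_v$ is at least $(1-\alpha)/n$. This gives the required accuracy.

For the lower bound, set $h=\lceil\log_{1/\alpha}(10k^4)\rceil$. Take a bipartite instance of Theorem 9 with $d=1$, with $n'=\lfloor n/(2h+2)\rfloor$ vertices, and with degree bound $\Delta=\min\{k^2,n'\}$. Direct its edges from left to right.

For each left vertex $u$, add a path $u_h\to\dots\to u_1\to u_0=u$ and spare vertices $u'_0,\dots,u'_h$. Pad the graph to $n$ vertices with isolated vertices. Write $\hat p=np/(1-\alpha)$. Adding the arc $u'_t\to u_t$ increases $\hat p_u$ by exactly $\alpha^{t+1}$.

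The host of $u$ chooses a subset of $\{1,\alpha,\dots,\alpha^h\}$ whose sum $\sigma_u$ satisfies

$$0\le\frac{z_u\deg(u)}{\Delta}-\sigma_u\le\alpha^h.$$

The greedy choice achieves this, because the target lies in $[0,1]$ and $\alpha\ge1/2$. The host sends its choices to the hosts of the new vertices, at a total cost of $O(n'h)$.

Run the algorithm once without any arcs $u'_t\to u_t$ and once with the chosen ones. For a right vertex $w$, the increase in $\hat p_w$, multiplied by $\Delta/\alpha^2$, equals

$$\Delta\sum_{u\in N(w)}\frac{\sigma_u}{\deg(u)}.$$

This differs from the integer $|N(w)\cap Z|$ by at most $\Delta^2\alpha^h\le0.1$.

In both runs $\hat p_u\le1/(1-\alpha)+\alpha<8$ for every left vertex $u$, and hence $\hat p_w\le8\Delta$. The errors in the two outputs therefore contribute at most $16\Delta^2/(100k^4\alpha^2)<0.23$. Rounding recovers $|N(w)\cap Z|$, and one further bit from each machine gives the edge parity.

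Since $k\le\sqrt n$, we have $\sqrt\Delta=\Omega(k/\sqrt{\log k})$. Theorem 9 now gives

$$O(k^2BT+n'\log k)\ge\Omega\left(\frac{n'k}{\sqrt{\log k}}\right).$$

For $k\ge k_0$, it follows that $T=\tilde\Omega(n/k)$. ◀
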